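# An Area Law for the Convergence of Actor-Critic Bandits in Mobile Health Interventions with Delayed Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Contextual bandit algorithms are used to personalize mobile health interventions, although treatments cause burden and so change the contexts that the algorithm later learns from. Lei, Lu, Tewari and Murphy conjectured that their actor-critic algorithm still converges under such feedback, to a myopic equilibrium policy. In this article we disprove the conjecture and determine how much feedback the algorithm tolerates. The answer is governed by an area: that of the largest parallelogram spanned by the influences of two context distributions on the optimal policy. If the mixing time of the environment is below a constant divided by this area, the algorithm converges almost surely, even when there are several equilibria and retraining is far from a contraction. Conversely, we construct environments, with mixing time inversely proportional to an interior version of the area, in which the equilibrium is unique and the algorithm almost surely never approaches it. For a fixed penalty and finitely generated families of distributions on a finite context space, the two bounds match up to constants. When the treatment effect is linear in the policy features, the critical mixing time has order $\lambda^6$ for a large fixed penalty $\lambda$, and order $K^{-2}$ when the penalty is tuned to a treatment variety constraint of small level $K$, apart from degenerate cases.

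## 1 Introduction

A Just-In-Time Adaptive Intervention (JITAI) decides several times a day whether to send a treatment to a user, based on sensor and self-report data. The decision rule is often learned online by a contextual bandit algorithm, which optimizes the immediate response. Treatments also have delayed effects. Frequent messages cause disengagement, and successful ones build habits. The algorithm therefore shapes its own future data, and it is not clear that the learned rule estimates anything.

Lei, Lu, Tewari and Murphy (2017) proposed an actor-critic bandit algorithm that learns an interpretable logistic policy, and analyzed it for i.i.d. contexts. In simulations with burden effects the policy still appeared to converge. They conjectured that the limit is a *myopic equilibrium*, a policy that is optimal for the stationary context distribution that it generates, and left the proof as an open question.

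Two bodies of work bear on this question. In performative prediction, retraining converges when the feedback is weak enough to give a contraction (Perdomo et al., 2020; Brown et al., 2022; Li and Wai, 2022; Mahrous and Di Pietro, 2026). Beyond contraction, stable points are hard to compute in general (Anagnostides et al., 2026), although mixtures of iterates remain stable (Farina and Perdomo, 2026). In misspecified Bayesian learning, Esponda, Pouzo and Yamamoto (2021) reduce the dynamics to a differential inclusion for empirical frequencies. They obtain convergence results for one-dimensional models and give examples in which the frequencies do not converge. Neither theory says where convergence ends for a multidimensional policy under strong feedback.

The main contribution of this article is to locate that boundary. Informally, suppose that changes in the context distribution can move the optimal policy by $\varepsilon_1$ in one direction and by $\varepsilon_2\le\varepsilon_1$ in a second. As the mixing time $\tau$ of the environment grows, there are three regimes.

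- Up to order $1/\varepsilon_1^2$, retraining is a contraction.
- From there up to order $1/(\varepsilon_1\varepsilon_2)$, there can be several equilibria, but the algorithm always converges to one.
- At order $1/(\varepsilon_1\varepsilon_2)$, it can fail to converge with probability one.

The failure occurs with a correct reward model and a consistent critic. It thus differs from the nonconvergence under reward misspecification found by Guo and Xu (2025).

Section 2 describes the model. Section 3 recalls the algorithm and defines the area that plays the role of $\varepsilon_1\varepsilon_2$. Section 4 states the main theorems, and Section 5 evaluates the threshold in examples. Proofs are in the supplementary material.

## 2 Learning JITAIs when Actions Influence Contexts

At decision point $t$ the learner sees a context $S_t$, chooses $A_t\in\{0,1\}$ and receives a reward $R_t$. The policy with parameter $\theta\in\mathbb R^p$ treats with probability $\sigma(g(S_t)^T\theta)$, where $\sigma$ is the logistic function. Let $\mathcal Q$ be a set of context distributions, closed under mixtures. It describes the conditions that the user can be in.

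**Assumption 1 (Rewards and features).** We have $R_t=f(S_t,A_t)^T\mu^*+\epsilon_t$, with $|f|,|g|,|\mu^*|\le1$. The errors are i.i.d., have mean zero and a finite fourth moment, and are independent of all other sources of randomness. For some $\lambda_p>0$ and every $\nu\in\mathcal Q$,
$$\Sigma_\nu:=\mathbb E_\nu[gg^T]\succeq\lambda_pI,\qquad \textstyle\sum_a\mathbb E_\nu[f(S,a)f(S,a)^T]\succeq\lambda_pI .$$

**Assumption 2 (Environment).** The user has a possibly hidden state $Z_t$. Given the past, $S_t$ has law $Q_{Z_t}\in\mathcal Q$, and $Z_{t+1}$ is drawn from a kernel $P(\cdot\mid Z_t,S_t,A_t)$. Let $P_\theta$ be the kernel of $Z_t$ under a fixed policy $\theta$. For some integer $\tau\ge1$,
$$\|P_\theta^\tau(z,\cdot)-P_\theta^\tau(z',\cdot)\|_{TV}\le\tfrac12\quad\text{for all }z,z',\theta .$$

The least such $\tau$ is the *mixing time*. We write $\rho_\theta$ for the stationary law of the state and $d_\theta\in\mathcal Q$ for that of the context. Markov contexts correspond to $Z_t=(S_{t-1},A_{t-1})$.

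The environment sees the policy only through randomized actions. Its sensitivity therefore grows like $\sqrt\tau$, whereas the usual perturbation bound gives $\tau$.

**Lemma 1.** *For all $\theta,\theta'$ we can write $d_\theta-d_{\theta'}=r(q-q')$, with $q,q'\in\mathcal Q$ and $0\le r\le\frac12\sqrt\tau\,|\theta-\theta'|$.*

### 2.1 The Myopic Equilibrium

Let $\Delta(s)=(f(s,1)-f(s,0))^T\mu^*$ be the treatment effect. Up to a term free of $\theta$, the regularized average reward is
$$J_\lambda(\theta;\nu)=\mathbb E_\nu[\Delta\,\sigma(g^T\theta)]-\lambda\,\theta^T\Sigma_\nu\theta .$$
Lei et al. use two actors, and we treat both.

- The *fixed actor* maximizes $J_\lambda$ for a given $\lambda>0$.
- The *tuned actor* uses the smallest $\lambda$ whose maximizer satisfies $\theta^T\Sigma_\nu\theta\le K$. Here $K=\alpha\log^2(p_0/(1-p_0))$ is the level of their treatment variety constraint.

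In either case let $\theta(\nu)$ be the resulting policy. A *myopic equilibrium* is a solution of $\theta=\theta(d_\theta)$. The next assumption makes $\theta(\nu)$ unique, so that a failure to converge cannot come from ties in the optimization.

**Assumption 3 (Concave actor step).** For the fixed actor, $|\Delta|\le20\lambda$. For the tuned actor, there is $\lambda_0>0$ with $|\Delta|\le20\lambda_0$ such that the maximizers of $J_{\lambda_0}(\cdot\,;\nu)$ satisfy $\inf_{\nu\in\mathcal Q}\theta^T\Sigma_\nu\theta>K$.

Assumptions 1–3 are in force throughout.

## 3 The Online Actor-Critic Algorithm and Its Influence Area

The algorithm draws $A_t$ from the policy $\hat\theta_{t-1}$ and then makes two updates.

**The critic** computes the ridge estimate $\hat\mu_t$ from all data so far, with a fixed ridge penalty, and clips the fitted rewards to $[-2,2]$.

**The actor** computes $\hat\theta_t$ as in Section 2.1, using the fitted rewards and the empirical distribution of $S_1,\dots,S_t$. Where this does not determine $\hat\theta_t$, any measurable choice is allowed, provided that the fixed actor returns a maximizer and the tuned actor obeys its empirical constraint.

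Both actors solve an estimating equation $\mathbb E_\nu\psi(S;\vartheta)=0$. For the fixed actor, set $h=1$, $\vartheta=\theta$ and
$$\psi=\Big(\frac{\Delta}{2\lambda}\sigma'(g^T\theta)-g^T\theta\Big)g. \tag{1}$$
For the tuned actor, set $h=\sqrt K$ and $\vartheta=(w,\kappa)$, where $\theta=hw$ and $\lambda=1/(8h\kappa)$, and
$$\psi=\Big(\big(4\kappa\Delta\,\sigma'(hg^Tw)-g^Tw\big)g,\ \ 1-(g^Tw)^2\Big). \tag{2}$$
Let $\Pi$ select the first $p$ coordinates.

**Lemma 2.** *There are a compact convex set $\Theta$ and a constant $\Lambda\ge\max(1/\lambda_p,\,h,\,\sup_\Theta|\vartheta|)$ with the following properties.*

*(R1) On $\Theta$, the function $\psi$ and its first three $\vartheta$-derivatives are bounded by $\Lambda$.*

*(R2) For each $\nu\in\mathcal Q$ the equation has a root $b(\nu)\in\Theta$, at distance at least $1/\Lambda$ from the boundary. It satisfies $\theta(\nu)=h\Pi b(\nu)$, and $|\vartheta-b(\nu)|\le\Lambda|\mathbb E_\nu\psi(S;\vartheta)|$ on $\Theta$.*

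*For the fixed actor, $\Lambda$ depends only on $\lambda_p$.*

Put $H_\nu=-\mathbb E_\nu\partial_\vartheta\psi(S;b(\nu))$. The *influence* of $q$ at $\nu$ is
$$I(\nu,q)=h\,\frac{d}{dr}b\big((1-r)\nu+rq\big)\Big|_{r=0}=hH_\nu^{-1}\mathbb E_q\psi(S;b(\nu)).$$
For the fixed actor, this is the mean under $q$ of the influence function that produces the context term in the asymptotic variance of Lei et al.

Write $|x\wedge y|$ for the area of the parallelogram spanned by $x$ and $y$. The *influence area* and the *interior influence area* are
$$\Omega=\sup_{\nu,q,q'\in\mathcal Q}|I(\nu,q)\wedge I(\nu,q')|,\qquad \Omega^\circ=\sup|D\theta(q_0)v_1\wedge D\theta(q_0)v_2| .$$
The second supremum runs over ellipses $\{q_0+x_1v_1+x_2v_2:|x|\le1\}$ contained in $\mathcal Q$. We have $\Omega^\circ\le\Omega$. Neither quantity involves the dynamics of the environment.

## 4 Convergence Analysis for the Actor-Critic Algorithm

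### 4.1 Convergence below the Critical Mixing Time

**Theorem 1 (Convergence).** *There is $c=c(\Lambda)>0$ such that every environment with*
$$\tau\,\Omega\le c$$
*has finitely many myopic equilibria, and $\hat\theta_t$ converges almost surely to one of them.*

The hypothesis puts no bound on the feedback in any single direction. The next result shows that it reaches beyond contraction.

**Proposition 1.** *Suppose $q_0\pm v\in\mathcal Q$ and $\ell=|D\theta(q_0)v|>0$. Then some environment with $\tau\le C(\Lambda)/\ell^2$ has at least three myopic equilibria.*

### 4.2 Failure at the Critical Mixing Time

**Theorem 2 (Nonconvergence).** *Suppose $\Omega^\circ>0$. There is an environment with*
$$\tau\le C/\Omega^\circ$$
*that has exactly one myopic equilibrium $\theta_0$, and in which, almost surely, $\hat\theta_t$ has no limit and $\liminf_t|\hat\theta_t-\theta_0|>0$. For the fixed actor, $C$ depends only on $\lambda_p$. For the tuned actor, it depends only on $\Lambda$ and an upper bound for $\Omega/\Omega^\circ$.*

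In particular $\hat\theta_t$ does not converge to the equilibrium in probability. Appending $Z_t$ to the context, without changing the features, makes this environment a fully observed Markov decision process. That process is finite if the original context space is finite.

Define the *critical mixing time* $\tau^*\in[1,\infty]$ as the least mixing time of an environment in which almost sure convergence to a myopic equilibrium fails. The two theorems give
$$c/\Omega\ \le\ \tau^*\ \le\ C/\Omega^\circ .$$

**Corollary 1 (Area law).** *Consider the fixed actor on a context space of $n$ points, with $\mathcal Q$ the convex hull of $N$ distributions. Then $\tau^*\asymp1/\Omega$, with constants depending only on $n$, $N$ and $\lambda_p$.*

Areas also appear in the classical exclusion of cycles by compound matrices (Muldowney, 1990), and in its small-gain form (Angeli et al., 2023). Those criteria require the flow to shrink areas. Theorem 1 does not: in Proposition 1 the mean dynamics have eigenvalues $3$ and $-1$ at one equilibrium. Its proof uses the linearity of the estimating equation in $\nu$. When $\Omega$ is small, this forces the level sets of $b$ to be close to hyperplanes. A Lyapunov function then bounds the total distance travelled across these hyperplanes.

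## 5 Examples

### 5.1 Treatment Effects Linear in the Policy Features

In the burden simulations of Lei et al., $\Delta=g^T\beta$ for some $\beta\ne0$. For such effects define
$$M_2(\nu)=\mathbb E_\nu\Delta^2,\qquad M_3(\nu)=\Sigma_\nu^{-1}\mathbb E_\nu[\Delta^3g].$$

**Corollary 2.** *Let $\Delta=g^T\beta$, and let $\mathcal Q$ be the convex hull of finitely many distributions. Take derivatives along $\mathcal Q$ at a point of its relative interior.*

*(a) If $DM_3$ has rank at least two, the fixed actor has $\tau^*\asymp\lambda^6$ as $\lambda\to\infty$.*

*(b) Suppose $DM_2\neq0$, and some $v$ has $DM_2v=0$ and $\beta\wedge DM_3v\ne0$. Then the tuned actor has $\tau^*\asymp K^{-2}$ as $K\to0$. Multiple equilibria already occur at mixing time $O(K^{-1})$.*

These high powers suggest why simulations with short memory show convergence.

**Example 1.** Let $s\in\{-1,0,1\}$, $g=(1,s)/\sqrt2$, $f=(1,s,a,as)/2$ and $\mu^*=(1,1,1,1)/2$. Let $\mathcal Q$ contain the distributions giving each point mass at least $1/6$. Up to scaling, this is Example 1 of Lei et al. with one more context value. Both parts of Corollary 2 apply (Section E), so the conjecture fails in this model for both actors.

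### 5.2 One Strong Burden Effect

Let $S=(X,B)$, where the burden $B$ is not a policy feature and $\Delta=\Delta_0(X)+B\Delta_1(X)$. Suppose that under every $\nu\in\mathcal Q$, the variable $X$ has the same law and is independent of $B$. The estimating equation then depends on $\nu$ only through $\mathbb E_\nu B$, so $\Omega=0$.

Now contaminate each distribution by an arbitrary one with weight $\eta\le1/2$, to allow other delayed effects. For the fixed actor the influences change by $O(\eta)$, so $\Omega=O(\eta)$. Theorem 1 gives convergence up to mixing times of order $1/\eta$, whatever the burden dynamics. With a burden effect of fixed size, contraction can fail at a bounded mixing time.

## 6 Conclusion

The myopic equilibrium conjecture holds while the product of mixing time and influence area is small, and it can fail once the corresponding interior product is large. The area is computable from a reward model and a family of plausible context distributions. It requires no model of the delayed effects.

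Several limitations remain. The constants are not optimized, and the environments of Theorem 2 are worst cases. Features are assumed bounded, as in the theory of Lei et al., so their Gaussian simulations are not literally covered. We do not treat nonconcave actor steps. Finally, we have shown that $\Omega$ and $\Omega^\circ$ are comparable only in the settings of Corollaries 1 and 2.

# Supplementary Material

Unless stated otherwise, constants in $\lesssim$ and $\asymp$ depend only on $\Lambda$. Note that $p\le1/\lambda_p\le\Lambda$. Almost sure bounds $O(t^{-a})$ may have random constants. We twice use Landau's inequality: on an interval of length at least one,
$$\sup|F'|\lesssim\sup|F|+(\sup|F|\,\sup|F''|)^{1/2}.$$

## A Proofs of Lemmas 1 and 2

**Lemma 1.** We compare path laws, as in Dupuis et al. (2016). Run the two policies for $\tau$ steps from $\rho_\theta$. The path laws differ only in the action draws, so their relative entropy is at most $\tau|\theta-\theta'|^2/8$. By Pinsker's inequality and Assumption 2, $r=\|\rho_\theta-\rho_{\theta'}\|_{TV}$ satisfies
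$$r\le\|\rho_\theta P_\theta^\tau-\rho_\theta P_{\theta'}^\tau\|_{TV}+\|(\rho_\theta-\rho_{\theta'})P_{\theta'}^\tau\|_{TV}\le\tfrac14\sqrt\tau|\theta-\theta'|+\tfrac r2 .$$
Now integrate $Q_z$ against the Jordan decomposition of $\rho_\theta-\rho_{\theta'}$. ∎

**Lemma 2.** For (1), the bound $|\sigma''|\le1/(6\sqrt3)$ gives $-\partial_\theta\psi\succeq0.03\,gg^T$. The objective is therefore strongly concave, and its maximizer has norm at most $2.5/\lambda_p$. Take $\Theta$ to be the ball of radius $3/\lambda_p$.

For (2), put $\kappa_0=1/(8h\lambda_0)$ and $\Theta=\{|w|\le2/\sqrt{\lambda_p}\}\times[0,\kappa_0]$. For $\kappa\in[0,\kappa_0]$, the first equation has a negative definite Jacobian $-H_1$ in $w$, and a unique solution $w(\kappa)$. This solution is zero only at $\kappa=0$, and for $\kappa>0$,
$$\frac{d}{d\kappa}w^T\Sigma_\nu w=\frac2\kappa\,w^T\Sigma_\nu H_1^{-1}\Sigma_\nu w>0 .$$
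By Assumption 3 there is exactly one root in $\Theta$, and it is interior. Its Jacobian is invertible, because the displayed derivative is a Schur complement up to sign. Decreasing $\lambda$ cannot decrease $\theta^T\Sigma_\nu\theta$ at a maximizer, so no $\lambda<\lambda_0$ is feasible. The root is thus the output of the tuned actor.

These quantities depend continuously on the law of the bounded vector $(f(S,0),f(S,1),g(S))$. Assumptions 1 and 3 pass to the weak closure of these laws, which is compact. Uniqueness and nondegeneracy of the root on this compact set give (R2). Property (R1) is clear. ∎

## B Tracking and Averaging

Let $\mathcal F_t$ be the history up to and including $Z_t$, and put $\nu_t=t^{-1}\sum_{j\le t}Q_{Z_j}$.

**Lemma 3.** *Almost surely $\hat\mu_t-\mu^*=O(t^{-0.4})$. Moreover, for large $t$ we have $\hat\theta_t=h\Pi\hat\vartheta_t$, where $\hat\vartheta_t$ solves the empirical estimating equation and $\hat\vartheta_t-b(\nu_t)=O(t^{-0.4})$.*

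*Proof.* By Azuma's inequality, the empirical mean of a bounded function of the context is within $O(t^{-0.4})$ of its $\nu_t$-mean. A net argument makes this uniform over Lipschitz families indexed by a bounded subset of a Euclidean space.

Hence the empirical version of $\Sigma_\nu$ eventually exceeds $0.9\lambda_pI$. Then $\hat\theta_t$ is bounded: by comparison with $\theta=0$ for the fixed actor, and by the constraint for the tuned actor. Both action probabilities are therefore bounded below, and Azuma's inequality bounds $t^{-1}\sum_jf_jf_j^T$ below, where $f_j=f(S_j,A_j)$. The martingale strong law gives $\sum_{j\le t}f_j\epsilon_j=O(t^{0.6})$, which proves the first claim.

Clipping is then eventually inactive. The inequalities in the proof of Lemma 2 are strict, so they eventually hold for the empirical problem, whose solution is a root in $\Theta$. Apply (R2) to this root. ∎

We also use the Poisson equation method (Benveniste et al., 1990). For bounded $F$, the function $v_\theta=\sum_{j\ge0}(P_\theta^jF-\rho_\theta F)$ solves $v_\theta-P_\theta v_\theta=F-\rho_\theta F$. It is bounded and Lipschitz in $\theta$, uniformly in the state, because $P_\theta$ is Lipschitz and uniformly ergodic. For any $\mathcal F_t$-measurable $\tilde\theta_t$, put
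$$V_t=v_{\tilde\theta_t}(Z_t),\qquad m_{t+1}=v_{\tilde\theta_t}(Z_{t+1})-P_{\hat\theta_{t-1}}v_{\tilde\theta_t}(Z_t).$$
The $m_{t+1}$ are bounded martingale differences, and
$$F(Z_t)-\rho_{\tilde\theta_t}F=V_t-V_{t+1}+m_{t+1}+O\big(|\tilde\theta_{t+1}-\tilde\theta_t|+|\hat\theta_{t-1}-\tilde\theta_t|\big).\tag{3}$$
For $\tilde\theta_t=\theta(\nu_t)$, Lemma 3 shows that the remainder is $O(t^{-0.4})$.

## C Proof of Theorem 1

Identify $\nu$ with the function $\vartheta\mapsto\mathbb E_\nu\psi(S;\vartheta)$ on $\Theta$. Let $\mathcal K$ be the closure of $\mathcal Q$ in the supremum norm $|\cdot|_\infty$. It is compact and convex. Its elements come from weak limits of feature laws, so (R1), (R2) and the value of $\Omega$ are preserved.

Let $\Psi_\nu v=v(b(\nu))$. This is linear in $v$, and $\Psi_\nu\nu=0$. For such operators write $\|\Psi\|=\sup_{q\in\mathcal K}|\Psi q|$. By (R1) and (R2), the matrices $H_\nu$ and $H_\nu^{-1}$ are bounded, and
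$$|b(\nu')-b(\nu)|\asymp|\Psi_\nu\nu'|,\qquad\|\Psi_{\nu'}-\Psi_\nu\|\lesssim|\Psi_\nu\nu'|.\tag{4}$$
Put $\varepsilon=\sup_\nu\|\Psi_\nu\|$. By (4), $\|\Psi_\nu\|\asymp\varepsilon$ for every $\nu$, and $b(\mathcal K)$ has diameter of order $\varepsilon$. If $\varepsilon=0$, then $b$ is constant and Lemma 3 finishes the proof.

Otherwise put $L=h\sqrt\tau$. The hypothesis $\tau\Omega\le c$ lets us choose $\delta>0$ with
$$|\Psi_\nu q\wedge\Psi_\nu q'|\le\delta\varepsilon^2\ \text{ for all }\nu,q,q',\qquad L^2\varepsilon^2\delta\lesssim c.\tag{5}$$

### C.1 Small area gives nearly flat level sets

**Lemma 4.** *Suppose $\delta\le\delta_0(\Lambda)$. There are a norm $\|\cdot\|$ equivalent to $|\cdot|_\infty$ in which $\mathcal K$ has diameter $\lesssim1$, a function $u:\mathcal K\to[-1,2]$, and linear functionals $\ell^\nu$ of norm at most one, such that for all $\nu,\nu'\in\mathcal K$:*

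*(i) $u(\nu')-u(\nu)$ equals $\ell^\nu(\nu'-\nu)$ times a positive factor of order one;*

*(ii) $|b(\nu')-b(\nu)|\lesssim\varepsilon|u(\nu')-u(\nu)|+\delta\varepsilon\|\nu'-\nu\|$.*

*Proof. Step 1: a direction field.* Choose $c_0\asymp1$ with $\|\Psi_\nu\|\ge3c_0\varepsilon$ for all $\nu$, and take a finite $c_0\varepsilon$-net $\{q_j\}$ of $\mathcal K$. Add the orthogonal projections onto the vectors $\Psi_\nu q_j$, with weights $(|\Psi_\nu q_j|-c_0\varepsilon)_+$. The resulting matrix is nonzero and continuous in $\nu$. By (5), the projections with positive weight are within $O(\delta)$ of each other. Its top eigenvalue is therefore simple. Since $\mathcal K$ is convex, there is a continuous unit top eigenvector $n(\nu)$. By (5) again, every $\Psi_\nu q$ lies within $O(\delta\varepsilon)$ of the line $\mathbb Rn(\nu)$.

*Step 2: a chord across $\mathcal K$.* Fan's (1972) inequality states the following. If $\phi$ is continuous on $\mathcal K^2$, affine in its second argument and zero on the diagonal, then some $\nu$ has $\phi(\nu,q)\le0$ for all $q$. Apply it to $\mp\langle n(\nu),\Psi_\nu q\rangle$. We obtain $\nu^0,\nu^1$ with
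$$\langle n(\nu^0),\Psi_{\nu^0}q\rangle\ge0\ge\langle n(\nu^1),\Psi_{\nu^1}q\rangle\quad\text{for all }q\in\mathcal K.\tag{6}$$
For $r\in[0,1]$ put
$$\nu^r=(1-r)\nu^0+r\nu^1,\quad\gamma(r)=b(\nu^r),\quad\Psi_r=\Psi_{\nu^r},\quad k_r=\Psi_r(\nu^1-\nu^0).$$
By (6), each $q$ has an $r$ with $\langle n(\nu^r),\Psi_rq\rangle=0$, and then $|b(q)-\gamma(r)|\lesssim\delta\varepsilon$. So the curve $\gamma$ has diameter $\gtrsim\varepsilon$. But (4) gives $|\gamma(r')-\gamma(r)|\lesssim|k_r|$ for all $r,r'$. Hence $|k_r|\asymp\varepsilon$ for every $r$.

It follows that $\langle n(\nu^r),k_r\rangle$ never vanishes. It is positive at $r=0$ by (6), so $k_r/|k_r|=n(\nu^r)+O(\delta)$. Define
$$\ell_r(v)=\langle k_r,\Psi_rv\rangle/|k_r|^2,\qquad E_r=\Psi_r-k_r\ell_r .$$
Then $\|E_r\|\lesssim\delta\varepsilon$. Also, on $\mathcal K$ we have $\ell_0\ge-C\delta$ and $\ell_1\le C\delta$.

*Step 3: the hyperplanes $\ell_r=0$ do not cross.* Implicit differentiation gives $|\gamma'|\asymp\varepsilon$ and $|\gamma''|\lesssim\varepsilon$. So the first two $r$-derivatives of $\Psi_r$, $k_r$ and $E_r$ are $O(\varepsilon)$, and those of $\ell_r$ are $O(1)$ on $\mathcal K$. Landau's inequality gives $\|E_r'\|\lesssim\sqrt\delta\,\varepsilon$.

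Suppose $|\ell_r(q)|\le c_1$, a small constant. Then $|b(q)-\gamma(r)|\lesssim(c_1+\delta)\varepsilon$. The Jacobian of $q$ at $\gamma(r)$ is thus close to $-H_q$, and $|\Psi_r'q|\gtrsim\varepsilon$. On the other hand,
$$\Psi_r'q=k_r\ell_r'(q)+k_r'\ell_r(q)+E_r'q=k_r\ell_r'(q)+O\big((c_1+\sqrt\delta)\varepsilon\big).$$
So $|\ell_r'(q)|\gtrsim1$ on the convex set $\{q:|\ell_r(q)|\le c_1\}$. This set contains $\nu^r$, and differentiating $\ell_r(\nu^r)=0$ gives $\ell_r'(\nu^r)=-1$. Hence $-\ell_r'(q)\gtrsim1$ throughout the set.

*Step 4: the coordinate.* For $r\in[-1,2]$, let $\bar r$ be the nearest point of $[0,1]$, and put $G_q(r)=\ell_{\bar r}(q)-(r-\bar r)$. This function is $O(1)$-Lipschitz, positive at $-1$ and negative at $2$. It decreases at rate $\gtrsim1$ whenever $|G_q|\le c_1$. So it has a unique zero $u(q)$, and $G_q(r)$ equals $u(q)-r$ times a positive factor of order one.

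Write $\bar u$ for $\overline{u(\nu)}$, and set $\ell^\nu=\ell_{\bar u}$. Since $G_{\nu'}(u(\nu))=\ell^\nu(\nu'-\nu)$, we get (i).

By Step 2, $|\ell_{\bar u}(\nu)|\lesssim\delta$, so $|\Psi_{\bar u}\nu|\lesssim\delta\varepsilon$. Then (4) gives $\|\Psi_\nu-k_{\bar u}\ell_{\bar u}\|\lesssim\delta\varepsilon$. Thus $\mathcal K$ is bounded by a constant in the norm
$$\|v\|=|v|_\infty+\sup_r|\ell_r(v)|+(\delta\varepsilon)^{-1}\sup_\nu|\Psi_\nu v-k_{\bar u}\ell_{\bar u}(v)| .$$
Finally $|\Psi_\nu(\nu'-\nu)|\lesssim\varepsilon|\ell^\nu(\nu'-\nu)|+\delta\varepsilon\|\nu'-\nu\|$. With (4) and (i), this gives (ii). ∎

### C.2 The mean dynamics

Put $\mathcal D(\nu)=d_{\theta(\nu)}$. This map is Lipschitz, so
$$\dot\nu=\mathcal D(\nu)-\nu\tag{7}$$
defines a semiflow on $\mathcal K$. Its rest points correspond to the myopic equilibria. We show that there are finitely many, and that some continuous function strictly decreases along all other trajectories.

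Suppose first that $L\varepsilon\le c_2$, a small constant. By Lemma 1 and (4), $\mathcal D$ is a contraction in the norm $|v|_\infty+\varepsilon^{-1}\sup_\nu|\Psi_\nu v|$. The distance to its fixed point is the required function.

Suppose now that $L\varepsilon>c_2$. By (5), taking $c$ small makes $\delta$, $L\varepsilon\delta$ and $L^2\varepsilon^2\delta$ as small as we wish. In particular Lemma 4 applies.

Regard $b$ as a function on the graph $\{(u(\nu),\nu)\}$. Extend it coordinatewise, by McShane's formula, to a function $\tilde b$ on $\mathbb R\times\mathcal K$ that satisfies the Lipschitz bound (ii). By Lemma 1, $\tilde{\mathcal D}=d_{h\Pi\tilde b}$ satisfies
$$\|\tilde{\mathcal D}(r,\nu)-\tilde{\mathcal D}(r',\nu')\|\le a_1|r-r'|+a_2\|\nu-\nu'\|,\qquad a_1=CL\varepsilon,\quad a_2=\delta a_1 .$$
Here $a_1$ may be large, but $a_2\le1/2$ and $a_1a_2$ is small. Let $\nu^*(r)$ be the fixed point of $\tilde{\mathcal D}(r,\cdot)$. It is $2a_1$-Lipschitz in $r$. Define
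$$F(r)=u(\nu^*(r))-r,\qquad Y(\nu)=\|\nu-\nu^*(u(\nu))\|,\qquad m(\nu)=u(\mathcal D(\nu))-u(\nu).$$
The function $Y$ vanishes exactly at the rest points. Since $\|\mathcal D(\nu)-\nu^*(u(\nu))\|\le a_2Y$, along (7) we have, at almost all times,
$$|m-F(u)|\lesssim a_2Y,\qquad\dot Y\le-\tfrac12Y+2a_1|\dot u| .$$

By (i), $\dot u$ equals $m$ times a positive factor of order one. If $m$ and $F(u)$ have the same sign, then $\operatorname{sign}F(u)\,\dot u=|\dot u|$. If not, then $|\dot u|\lesssim|m-F(u)|\lesssim a_2Y$. In both cases,
$$-\operatorname{sign}F(u)\,\dot u\le-|\dot u|+C_1a_2Y$$
for a constant $C_1$. Therefore
$$\mathcal V(\nu)=-\int_0^{u(\nu)}\operatorname{sign}F(r)\,dr+4C_1a_2Y(\nu)$$
is Lipschitz and satisfies
$$\dot{\mathcal V}\le-(1-8C_1a_1a_2)|\dot u|-C_1a_2Y .$$
For small $c$, this is a strict Lyapunov function.

*Finiteness.* The law $\rho_\theta$ is analytic in $\theta$ in total variation norm, by the perturbation series for a uniformly ergodic kernel. So $\Phi(\vartheta)=b(d_{h\Pi\vartheta})$ is analytic. Its fixed points form a compact set $\mathcal Z$, in bijection with the rest points. The continuous function $\vartheta\mapsto u(d_{h\Pi\vartheta})$ is injective on $\mathcal Z$, because a rest point equals $\nu^*(u(\nu))$.

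By Lemmas 1 and 4, $D\Phi$ has norm $O(L\varepsilon\delta)<1$ on the kernel of one linear functional. Thus $I-D\Phi$ has corank at most one. Near a nonisolated point, $\mathcal Z$ therefore lies on an analytic arc, on which it is the zero set of one analytic function. That function must vanish identically, so the point is interior to an arc of fixed points.

If nonisolated points exist, choose one that maximizes $u$ among them. On its arc, $u$ is strictly monotone, which is a contradiction. Hence $\mathcal Z$ is finite.

### C.3 Convergence of the algorithm

Apply (3) with $\tilde\theta_t=\theta(\nu_t)$ and $F(z)=\mathbb E_{Q_z}\psi(S;\vartheta)$. Almost surely, for every $T>1$,
$$\sup_{n\le n'\le Tn}\Big|\sum_{t=n}^{n'}\frac{Q_{Z_t}-\mathcal D(\nu_t)}t\Big|\longrightarrow0$$
at each $\vartheta$ in a countable dense set. These sums are equicontinuous in $\vartheta$, so the convergence holds in $|\cdot|_\infty$. Since $\nu_{t+1}-\nu_t=(Q_{Z_{t+1}}-\nu_t)/(t+1)$, Gronwall's inequality shows that $\nu_t$, on the time scale $\log t$, is an asymptotic pseudotrajectory of (7).

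A precompact asymptotic pseudotrajectory of a semiflow with a strict Lyapunov function and finitely many rest points converges to a rest point (Benaïm, 1999, Theorem 5.7 and Proposition 6.4). Lemma 3 transfers the convergence to $\hat\theta_t$. ∎

## D Proofs of Theorem 2 and Proposition 1

### D.1 An environment that reads the policy

The following statistic responds to the policy at the scale allowed by Lemma 1, and its mean can be computed exactly.

**Lemma 5.** *For $m\ge3$ there is a function $U$ of $m$ vectors in the unit ball of $\mathbb R^p$, with $|U|\le3/\sqrt m$, that has the following property. If the vectors are i.i.d. with mean $\varphi$, then $\mathbb EU=\chi(\varphi)\varphi$. Here $\chi$ is a scalar polynomial with $\chi(0)=1$ and $0<\chi(\varphi)\le e^{-m|\varphi|^2/36}$.*

*Proof.* Let $G\sim N(0,I_p)$ and $\alpha_m=1/(2\sqrt m)$. Put
$$U(\xi_1,\dots,\xi_m)=\frac1{m\alpha_m}\mathbb E_G\Big[G\,\operatorname{Im}\prod_{j=1}^m\big(1+i\alpha_m\langle G,\xi_j\rangle\big)\Big].$$
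The squared modulus of the product is at most $\exp(\frac1{4m}\sum_j\langle G,\xi_j\rangle^2)$. By convexity its mean is at most $\sqrt2$. Cauchy–Schwarz then gives the bound on $U$.

By independence and Gaussian integration by parts, $\mathbb EU=\chi(\varphi)\varphi$ with $\chi(\varphi)=\mathbb E(1+i\alpha_m|\varphi|G_1)^{m-1}$. The Hermite polynomial $\mathbb E(y+iG_1)^{m-1}$ has real, symmetric roots $y_j$. They satisfy $|y_j|<2\sqrt m$ and $\sum_{y_j>0}y_j^2=(m-1)(m-2)/2$. Hence
$$\chi(\varphi)=\prod_{y_j>0}(1-\alpha_m^2|\varphi|^2y_j^2),$$
and the bounds follow. ∎

Let $q(x)=q_0+x_1v_1+x_2v_2$, $|x|\le1$, be an ellipse in $\mathcal Q$, and let $\theta_0=\theta(q_0)$. Given a linear map $\Gamma:\mathbb R^p\to\mathbb R^2$ with $\|\Gamma\|\le\sqrt m/12$, define an environment as follows.

- Let $\omega_t\in\{0,1\}$ be independent fair coins, and put $\xi_t=\omega_t\,g(S_t)\big(A_t-\sigma(g(S_t)^T\theta_0)\big)$.
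- The state is $Z_t=(\xi_{t-m},\dots,\xi_{t-1},\omega_t)$.
- The context has law $q(x(Z_t))$, where $x(Z_t)=2(1-\omega_t)\Gamma U(\xi_{t-m},\dots,\xi_{t-1})$.

Under a fixed policy $\theta$, the vectors $\xi_2,\xi_3,\dots$ are i.i.d. and independent of $Z_1$. Their mean is
$$\varphi(\theta)=\tfrac12\mathbb E_{q_0}\big[g\,(\sigma(g^T\theta)-\sigma(g^T\theta_0))\big].$$
Thus $\tau\le m+1$, and $d_\theta=q(\bar x(\theta))$ with $\bar x(\theta)=\chi(\varphi(\theta))\Gamma\varphi(\theta)$. On $h\Pi\Theta$, the derivatives of $\varphi$ are bounded and the singular values of $D\varphi$ are of order one.

Put $y(x)=\varphi(\theta(q(x)))$. The myopic equilibria are in bijection with the fixed points of
$$T(x)=\chi(y(x))\,\Gamma y(x).$$

**Proof of Proposition 1.** Use the same construction on the segment $q_0+xv$. Take $\Gamma=4y'(0)^T/|y'(0)|^2$ and $m$ a large multiple of $\ell^{-2}$. Then $T(0)=0$, $T'(0)=4$ and $|T|\le1/4$. So $T$ has a further fixed point on each side of zero. ∎

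### D.2 Coordinates adapted to the area

Put $\bar b(x)=h\,b(q(x))$. We choose the ellipse so that
$$a:=|D\theta(q_0)v_1\wedge D\theta(q_0)v_2|\ge\Omega^\circ/8,\qquad|\partial_1\bar b\wedge\partial_2\bar b|\lesssim a\ \text{ on the disc.}\tag{8}$$
Take an ellipse attaining at least $\Omega^\circ/2$, and halve it. For the fixed actor, the halved ellipse can be recentered at any of its points and remain in $\mathcal Q$. So the second quantity in (8) is at most $\Omega^\circ$. For the tuned actor it is at most $\Omega$, and constants may now depend on $\Omega/\Omega^\circ$.

Rotate $x$ so that $\partial_iy(0)=s_in_i$, with $n_1,n_2$ orthonormal and $s_1\ge s_2>0$. Then $s_1s_2\asymp a$. Put
$$y_i=\langle n_i,y\rangle,\quad s=\sqrt{s_1s_2},\quad\gamma=\sqrt{s_1/s_2},\quad X=(\gamma x_1,x_2),\quad Y=(y_1/s,\ y_2/s_2).$$

**Lemma 6.** *For $|x|$ below a constant, $|Y-X|\lesssim|X|^2$ and $|Y_1-X_1|\lesssim|x||X|$. The constants do not depend on $\gamma$.*

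*Proof.* A bounded linear map sends $D\bar b(0)$ to $Dy(0)$. So the singular values of $D\bar b(0)$ are at least of order $s_1$ and $s_2$. By (8) they have exactly these orders. Hence $|\partial_1\bar b(0)|\asymp s_1$, and $\partial_2\bar b(0)=r\,\partial_1\bar b(0)+O(s_2)$ for some scalar $r$. Applying the map and taking the $n_1$ component gives $|r|s_1\lesssim s_2$. Thus $h|\Psi_{q_0}v_i|\lesssim s_i$ for $i=1,2$.

By (4), $|D\bar b|\lesssim s_1$ on the disc, and $|\partial_2\bar b|\lesssim s_2$ on the axis $x_1=0$. The estimating equation is affine in $x$. When it is differentiated two or three times, every term therefore contains a derivative of $b$ in the directions used. It follows that the derivatives of $y$ of orders one to three are $O(s_1)$, and that $\partial_2y$ and $\partial_2^2y$ are $O(s_2)$ on the axis.

Let $\mathcal J=\partial_1y_1\,\partial_2y_2-\partial_2y_1\,\partial_1y_2$. By (8), $|\mathcal J|\lesssim s_1s_2$, and also $|\partial_1^2\mathcal J|\lesssim s_1^2$. Landau's inequality gives $|\partial_1\mathcal J|\lesssim s_1^2/\gamma$ on the axis near zero. There $\partial_1y_1\asymp s_1$, and
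$$\partial_1\mathcal J=(\partial_1y_1)^2\,\partial_2\Big(\frac{\partial_1y_2}{\partial_1y_1}\Big)+O(s_1s_2).$$
Since $\partial_1y_2(0)=0$, integration gives $|\partial_1y_2(0,x_2)|\lesssim s|x_2|$. Expanding from the axis,
$$y_1=s_1x_1+O(s_1|x||x_1|+s_2x_2^2),\qquad y_2=s_2x_2+O(s_2x_2^2+s|x_1x_2|+s_1x_1^2).$$
These are the two claims. ∎

### D.3 The equilibrium is unique and repelling

For a large constant $k$, take
$$m=\lceil k^2/s^2\rceil,\qquad\Gamma y=s^{-1}\big(3y_1/\gamma-3y_2,\ y_1\big).$$
Then $\tau\lesssim1/\Omega^\circ$, $\|\Gamma\|\le5/s$, and $|x(Z_t)|\le30/k$. In particular all fixed points of $T$ lie in $|x|\le30/k$. In the coordinates $X$, the fixed point equation is
$$X=\chi\,MY,\qquad M=\begin{pmatrix}3&-3\\1&0\end{pmatrix}.$$

We have $|X\wedge MX|=X_1^2-3X_1X_2+3X_2^2\gtrsim|X|^2$. By Lemma 6, there is a constant $c_3$ such that $MY$ is not a multiple of $X$ when $0<|X|\le c_3$. There is no fixed point in this range.

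Suppose $|X|>c_3$ and $|x|\le30/k$. For large $k$ we have $|X_1|\ge|X|/2$, and Lemma 6 gives $|Y_1|\ge|X|/4$. Then $m|y|^2\ge k^2|X|^2/16$, and for large $k$,
$$|\chi MY|\le Ce^{-k^2|X|^2/576}(|X|+|X|^2)<|X| .$$

So $x=0$ is the only fixed point, and $\theta_0$ is the only equilibrium. The two cases also show that $\theta(q(x))\ne\theta_0$ for $0<|x|\le30/k$. Finally, $DT(0)$ is similar to $M$, so it has the eigenvalue $z=(3+i\sqrt3)/2$.

### D.4 The algorithm escapes

From now on constants may depend on the whole model. We have $\nu_t=q(x_t)$, where $x_t=t^{-1}\sum_{j\le t}x(Z_j)$. Summing (3) with $\tilde\theta_t=\theta(\nu_t)$ gives
$$x_t=x_t'+O(t^{-0.4}),\qquad x_t'=t^{-1}\textstyle\sum_{j<t}T(x_j).\tag{9}$$
Let $e^TDT(0)=ze^T$ with $e\in\mathbb C^2\setminus\{0\}$. Since $z$ is not real, $|e^Tx|$ is a norm on $\mathbb R^2$. Put $r_t=|e^Tx_t'|$. Since $\operatorname{Re}(z-1)=1/2$, there is $r_0>0$ such that, for large $t$ with $r_t\le r_0$,
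$$r_{t+1}\ge r_t+\frac{0.4\,r_t-Ct^{-0.4}}{t+1}.$$

Suppose $r_t>3Ct^{-0.4}$ at some large time. Then $r_t$ grows until it exceeds $r_0$. Its steps tend to zero, so $\liminf r_t\ge r_0$. By Section D.3 and Lemma 3, $\liminf|\hat\theta_t-\theta_0|>0$. Also $\hat\theta_t$ has no limit, since by (9) a limit would make $x_t$ converge to a fixed point of $T$.

It remains to show that $\mathcal E=\{x_t=O(t^{-0.4})\}$ has probability zero. We adapt the argument of Brandière and Duflo (1996): staying at a repelling point requires the present state to predict the future noise.

Put $\vartheta_0=b(q_0)$. Let $B_0$ be the mean of $ff^T$ under $q_0$ and the policy $\theta_0$, and let $J_0$ be the derivative of $\mathbb E_{q_0}\psi(S;\vartheta_0)$ in the reward parameter. Define the martingale differences
$$\zeta_t=h\Pi H_{q_0}^{-1}\big[\psi(S_t;\vartheta_0)-\mathbb E_{Q_{Z_t}}\psi(S;\vartheta_0)+J_0B_0^{-1}f_t\epsilon_t\big],$$
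and put $G_t=\sum_{j\le t}\zeta_j=O(t^{0.6})$.

On $\mathcal E$, Lemma 3 gives $\hat\vartheta_t-\vartheta_0=O(t^{-0.4})$. Hence $t^{-1}\sum_{j\le t}f_jf_j^T=B_0+O(t^{-0.4})$, and
$$\hat\mu_t-\mu^*=B_0^{-1}t^{-1}\textstyle\sum_{j\le t}f_j\epsilon_j+O(t^{-0.8}).$$
Expand the empirical equation and the equation for $\nu_t$ about $(\vartheta_0,\mu^*)$, and subtract. This gives $\hat\theta_t=\theta(\nu_t)+G_t/t+O(t^{-0.8})$ on $\mathcal E$.

Now apply (3) to $F=x(\cdot)$ with $\tilde\theta_t=\theta(\nu_t)+G_{t-1}/t$. The fourth moment gives $\epsilon_t=o(t^{1/4})$, so on $\mathcal E$ the remainder is $O(t^{-3/4})$. With $N=D\bar x(\theta_0)$, define
$$W_t=e^T\Big[\sum_{j<t}x(Z_j)+V_t+z^{-1}NG_{t-1}\Big],\qquad\eta_{t+1}=e^T\big[m_{t+1}+z^{-1}N\zeta_t\big].$$
On $\mathcal E$ we have $\bar x(\tilde\theta_t)=DT(0)x_t+NG_{t-1}/t+O(t^{-0.8})$, and therefore
$$W_{t+1}=(1+z/t)W_t+\eta_{t+1}+O(t^{-3/4}).\tag{10}$$

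On the whole probability space, the $\eta_{t+1}$ are martingale differences with bounded conditional fourth moments. They are also nondegenerate. To see this, let $\Xi(s)=e^TNh\Pi H_{q_0}^{-1}\psi(s;\vartheta_0)$. Then $\int\Xi\,dv_i=ze_i$. Each $v_i$ has total mass zero and $|v_i|\le q_0$, so $\operatorname{Var}_{q_0}\Xi>0$.

When $\omega_t=0$, the variables $m_{t+1}$ and $\zeta_t$ are independent given $\mathcal F_t$, and $Q_{Z_t}\ge q_0/2$. The conditional variance of $\eta_{t+1}$ is then at least $\operatorname{Var}_{q_0}\Xi/(2|z|^2)$. Hence $\mathbb E[|\eta_{t+1}|^2\mid\mathcal F_n]$ is bounded below for all $t>n$.

Let $\mathsf P_t=\prod_{j<t}(1+z/j)$, so that $|\mathsf P_t|\asymp t^{3/2}$. Put
$$\mathcal T_n=n^{-1/2}\Big(W_n+\mathsf P_n\sum_{t\ge n}\eta_{t+1}/\mathsf P_{t+1}\Big).$$
Since $W_t=O(t)$, we have $W_t/\mathsf P_t\to0$. Summing (10) gives $\mathcal T_n=O(n^{-1/4})$ on $\mathcal E$.

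Given $\mathcal F_n$, however, $\mathcal T_n$ is a constant plus a centered variable. That variable has variance bounded below and, by Burkholder's inequality, a bounded fourth moment. The Paley–Zygmund inequality gives $c_4>0$ with $\mathbb P(|\mathcal T_n|\ge c_4\mid\mathcal F_n)\ge c_4$ for all $n$. Approximating $\mathcal E$ by events in $\bigcup_n\mathcal F_n$, we get
$$0=\lim_n\mathbb P(\mathcal E\cap\{|\mathcal T_n|\ge c_4\})\ge c_4\,\mathbb P(\mathcal E).\qquad∎$$

## E Proofs of Corollaries 1 and 2

**Corollary 1.** It suffices to prove $\Omega\lesssim\Omega^\circ$. The problem is described by a parameter $\xi$ listing $g(s)$, $\Delta(s)/\lambda$ and the $N$ distributions. It ranges over a compact semialgebraic set.

Parametrize $\mathcal Q$ by the simplex of mixing weights $x$. Let $F(x,\xi)$ be the vector of $2\times2$ minors of $D_x\theta$. It is analytic on a neighborhood of its compact domain. Let $F_1(\xi)$ be the maximum of $|F|$ over the simplex, and $F_0(\xi)$ its maximum over a fixed closed ball in the relative interior. Then $\Omega\lesssim F_1$ and $F_0\lesssim\Omega^\circ$.

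Suppose $F_0/F_1$ is not bounded below where $F_1>0$. Both functions are subanalytic. The curve selection lemma for subanalytic sets (see Bierstone and Milman, 1988) gives an analytic arc $\xi(r)$ along which $F_1>0$ for $r>0$ and $F_0/F_1\to0$ as $r\downarrow0$.

But $F(x,\xi(r))=r^jF^{(j)}(x)+O(r^{j+1})$ uniformly in $x$, for some $j$ and some nonzero analytic $F^{(j)}$. Such a function cannot vanish on a ball. So the ratio has a positive limit, which is a contradiction. ∎

**Corollary 2.** We use $4\sigma'(y)=1-y^2/4+O(y^4)$. By the implicit function theorem, the expansions below hold uniformly on $\mathcal Q$, together with their first derivatives.

(a) With $\kappa=1/(8\lambda)$, equation (1) gives
$$\theta(\nu)=\kappa\beta-\tfrac14\kappa^3M_3(\nu)+O(\kappa^5).$$
Hence $\Omega\asymp\Omega^\circ\asymp\kappa^6$. Apply Theorems 1 and 2.

(b) Fix $\kappa_0>\max_{\mathcal Q}M_2^{-1/2}$. For small $h$, Assumption 3 holds with $\lambda_0=1/(8h\kappa_0)$. Equation (2) remains nondegenerate at $h=0$, so the proof of Lemma 2 bounds $\Lambda$ uniformly for small $h$. The root satisfies
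$$w=\kappa\beta-\tfrac14h^2\kappa^3M_3+O(h^4),\qquad\kappa=M_2^{-1/2}+O(h^2).$$
Thus $Db$ is within $O(h^2)$ of a map of rank one, and $\Omega\lesssim h^4$. Choose $v_1$ with $DM_2v_1\ne0$. Then
$$Dw\,v_1\wedge Dw\,v=-\tfrac14h^2\kappa^3(D\kappa\,v_1)\,\beta\wedge DM_3v+O(h^4).$$
Since $\theta=hw$, we get $\Omega^\circ\gtrsim h^4=K^2$, and Theorems 1 and 2 apply. Also $|D\theta\,v_1|\asymp h$, so Proposition 1 gives the last claim. ∎

**Verification of Example 1.** Let $\pi_j$ be the probability that $1+S=j$. Up to nonzero constants, $\Delta$ equals $j$, $M_2$ equals $\pi_1+4\pi_2$, and $g^TM_3$ is the least squares fit of $j^3$ on $(1,j)$. The residuals of this fit are
$$\frac6{1/\pi_0+4/\pi_1+1/\pi_2}\,\Big(\frac1{\pi_0},\,-\frac2{\pi_1},\,\frac1{\pi_2}\Big).$$
They determine $\pi$ smoothly, so $DM_3$ has rank two.

The fitted value at $j=0$ is $-6/(1+u)$, where $u=\pi_0(4/\pi_1+1/\pi_2)$. It is a linear functional of $M_3$ that vanishes on $\beta$. At the uniform distribution, the direction $v=(3,-4,1)$ has $DM_2v=0$ and $Du\,v=90$. Hence $\beta\wedge DM_3v\neq0$. ∎
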